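\documentclass[reqno,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[lem]{Remark}
\newtheorem{ex}[lem]{Example}

\title[A short proof for the viscosity Tseng algorithm]{A short proof of strong convergence for the viscosity Tseng algorithm with errors in Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Ghadampour, O'Regan, Soori and Agarwal (arXiv:2103.08693) on an inexact viscosity algorithm for monotone variational inequalities. Strong convergence is read off from one estimate for the distance to the limit, taken along one subsequence. The proof needs no prior bound on the iterates, no recursion for their squared distances, no division into cases and no auxiliary lemma on real sequences. Two hypotheses of the theorem turn out to be unnecessary. We also answer the open problem of that paper: the iterates are bounded if and only if a solution exists. Three examples illustrate the hypotheses.
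\end{abstract}

\maketitle

\section{Introduction}
Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $P_C$ is the metric projection onto it. For a monotone Lipschitz operator $A$, we consider the problem of finding $p\in C$ with
\begin{equation}\label{vi}
\langle Ap,w-p\rangle\geq 0\qquad\forall w\in C,
\end{equation}
and we write $S=VI(C,A)$ for the set of such points.

Korpelevich's extragradient method \cite{ko} for \eqref{vi} projects twice in each step. Tseng \cite{tp} replaced the second projection by an explicit correction:
\begin{equation}\label{tseng}
\begin{cases}
y_n=P_C(x_n-\lambda Ax_n),\\
z_n=y_n-\lambda(Ay_n-Ax_n).
\end{cases}
\end{equation}
The choice $x_{n+1}=z_n$ gives weak convergence. To obtain convergence in norm, one mixes in a contraction $f$, as in Moudafi's viscosity method \cite{mo}. Shehu and Iyiola \cite{si} did this for the subgradient extragradient method. Thong and Hieu \cite{th} did it for \eqref{tseng}, with a line search for $\lambda$ and the update
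\[
x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)z_n .
\]
Ghadampour, O'Regan, Soori and Agarwal \cite{gosa} kept $\lambda$ fixed and admitted a second weight $\beta_n$ and errors $e_n$:
\begin{equation}\label{algo}
x_{n+1}=\alpha_nf(x_n)+\beta_nz_n+e_n .
\end{equation}
Their Theorem 3.1 characterizes the solvability of \eqref{vi} in terms of the iterates and asserts strong convergence to the point $q=P_Sf(q)$.

The proof in \cite{gosa} follows the usual pattern. An induction shows that $\{x_n\}$ is bounded. A second computation gives a recursion for $\|x_n-q\|^2$. One then applies Xu's lemma \cite{xu} if this sequence is eventually nonincreasing, and Maing\'e's lemma \cite{mai} if it is not. Saejung and Yotkaew \cite{sy} moved the two cases into a single lemma on real sequences; see \cite[Lemma 3.1]{bgbs} for a recent lemma with a similar purpose. The shortest complete argument known to us, and the closest to ours, is that of Sulaver \cite[Lemmas 2.1 and 2.2]{su} for viscosity iterations without errors. It has no cases, but it keeps the induction and the squared recursion, and after a subsequence argument it reproves Xu's lemma.

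In this paper only a subsequence argument remains. We consider the steps at which $\|x_n-q\|$ fails to decrease by $\varepsilon\alpha_n$, after allowing for the errors. There are always infinitely many such steps, and they determine $\limsup\|x_n-q\|$. At these steps one inequality, \eqref{key} below, bounds the iterates, forces $x_n-y_n\to0$, and shows that this upper limit is at most a constant times $\varepsilon$.

The ingredients have precedents. Going back to the last step at which a sequence increased is Maing\'e's idea \cite{mai}. Playing a decrease proportional to the step size against the divergence of the sum of the step sizes is also an old device; see \cite{fu,cgrz}. The simplification comes from combining the two and applying them to the unsquared distance, before anything is known about boundedness.

\section{Preliminaries}
We assume that $A:H\to H$ is monotone on $C$ and $L$-Lipschitz, that is,
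\begin{align*}
\langle Ax-Ay,x-y\rangle&\geq0 &&\forall x,y\in C,\\
\|Ax-Ay\|&\leq L\|x-y\| &&\forall x,y\in H.
\end{align*}
We fix $\lambda>0$ with $\lambda L<1$ and put $\kappa=1-\lambda^2L^2>0$.

Only the following textbook facts are used without proof (see \cite{bc}): Banach's contraction principle; bounded sequences in $H$ have weakly convergent subsequences; a nonempty closed convex set $K$ is weakly closed, and $P_K$ is nonexpansive and satisfies
\begin{equation}\label{proj}
\langle x-P_Kx,w-P_Kx\rangle\leq0\qquad\forall x\in H,\ w\in K.
\end{equation}
The next two lemmas are standard and go back to Minty \cite{mi} and Tseng \cite{tp}, respectively. We include their proofs.

\begin{lem}\label{minty}
We have $S=\{p\in C:\langle Aw,p-w\rangle\leq0\ \ \forall w\in C\}$. In particular, $S$ is closed and convex.
\end{lem}
\begin{proof}
If $p\in S$ and $w\in C$, then $\langle Aw,p-w\rangle\leq\langle Ap,p-w\rangle\leq0$. Conversely, let $p$ belong to the set on the right and let $y\in C$. Taking $w=p+t(y-p)$ with $0<t\leq1$ gives $\langle A(p+t(y-p)),y-p\rangle\geq0$. Now let $t\to0$.
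\end{proof}

\begin{lem}\label{step}
Let $\{x_n\}$ be any sequence in $H$, and define $y_n,z_n$ by \eqref{tseng}.
\begin{enumerate}
\item[(i)] For every $w\in C$,
\begin{equation}\label{basic}
2\lambda\langle Aw,y_n-w\rangle+\kappa\|x_n-y_n\|^2\leq\|x_n-w\|^2-\|z_n-w\|^2 .
\end{equation}
\item[(ii)] If $\{x_n\}$ is bounded and $x_n-y_n\to0$, then $x_n-z_n\to0$, and a subsequence of $\{x_n\}$ converges weakly to a point of $S$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Since $x_n-z_n=(x_n-\lambda Ax_n-y_n)+\lambda Ay_n$, monotonicity and \eqref{proj} give
\begin{align*}
2\lambda\langle Aw,y_n-w\rangle&\leq2\lambda\langle Ay_n,y_n-w\rangle\leq2\langle x_n-z_n,y_n-w\rangle\\
&=\|x_n-w\|^2-\|z_n-w\|^2-\|x_n-y_n\|^2+\|z_n-y_n\|^2 .
\end{align*}
It remains to use $\|z_n-y_n\|\leq\lambda L\|x_n-y_n\|$.

(ii) The last bound gives $x_n-z_n\to0$, so the right side of \eqref{basic} tends to $0$. Pass to a subsequence with $x_n\rightharpoonup p$. Then $y_n\rightharpoonup p$, so $p\in C$, and \eqref{basic} yields $\langle Aw,p-w\rangle\leq0$ for all $w\in C$. By Lemma \ref{minty}, $p\in S$.
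\end{proof}

\section{Main results}
The following theorem contains \cite[Theorem 3.1]{gosa}; Remark \ref{compare} compares the two statements.

\begin{thm}\label{main}
Let $A:H\to H$ be $L$-Lipschitz and monotone on $C$, let $\lambda>0$ with $\lambda L<1$, and let $f:H\to H$ be a contraction with constant $\rho\in[0,1)$. Let $e_n\in H$ and $\alpha_n,\beta_n\geq0$ satisfy $\alpha_n+\beta_n\leq1$ and
\begin{enumerate}
\item[(a)] $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$,
\item[(b)] $\sum_n(1-\alpha_n-\beta_n)<\infty$ and $\sum_n\|e_n\|<\infty$.
\end{enumerate}
Starting from any $x_1\in H$, define $x_n,y_n,z_n$ by \eqref{tseng} and \eqref{algo}. Then:
\begin{enumerate}
\item[(i)] $S\neq\emptyset$ if and only if $\{x_n\}$ is bounded and $\liminf_n\|x_n-y_n\|=0$.
\item[(ii)] If $S\neq\emptyset$, then $\{x_n\}$ and $\{y_n\}$ converge strongly to the unique point $q$ with $q=P_Sf(q)$.
\end{enumerate}
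\end{thm}

\begin{proof}
(i) For the ``if'' part, apply Lemma \ref{step}(ii) to a subsequence along which $x_n-y_n\to0$. The ``only if'' part follows from (ii), whose proof does not use it.

(ii) By Lemma \ref{minty}, $P_S$ is well defined, and the contraction $P_S\circ f$ has a unique fixed point $q$. Put
\[
d_n=\|x_n-q\|,\qquad u=f(q)-q,\qquad \eta_n=\|e_n-(1-\alpha_n-\beta_n)q\|,
\]
and $\ell=\limsup_n d_n\in[0,\infty]$. By (b), $\sum_n\eta_n<\infty$. Since $\langle Aq,y_n-q\rangle\geq0$, \eqref{basic} gives
\begin{equation}\label{fejer}
\kappa\|x_n-y_n\|^2\leq d_n^2-\|z_n-q\|^2 .
\end{equation}
It therefore suffices to show that $\ell=0$.

\emph{The subsequence.} Fix $\varepsilon>0$ and let
\[
J=\{n:\ d_{n+1}>d_n-\varepsilon\alpha_n+\eta_n\}.
\]
This set is infinite, since otherwise $\sum_n\alpha_n=\infty$ would force $d_n\to-\infty$. For large $m$, let $n$ be the largest element of $J$ less than $m$. Then $d_m\leq d_{n+1}+\sum_{k>n}\eta_k$, and $n\to\infty$ as $m\to\infty$. Hence $d_{n+1}\to\ell$ as $n\to\infty$ through a suitable subsequence of $J$. From now on, $n$ runs through this subsequence.

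\emph{The estimate.} Write $x_{n+1}-q=d_{n+1}v_n$ with $\|v_n\|\leq1$. Taking the inner product of
\[
x_{n+1}-q=\alpha_n\bigl(f(x_n)-f(q)+u\bigr)+\beta_n(z_n-q)+e_n-(1-\alpha_n-\beta_n)q
\]
with $v_n$, we get
\[
d_{n+1}\leq\alpha_n\bigl(\rho d_n+\langle u,v_n\rangle\bigr)+(1-\alpha_n)\|z_n-q\|+\eta_n .
\]
Since $n\in J$, and $\|z_n-q\|\leq d_n$ by \eqref{fejer}, it follows that
\begin{equation}\label{key}
0\leq(1-\alpha_n)\bigl(d_n-\|z_n-q\|\bigr)<\alpha_n\bigl[\varepsilon+\langle u,v_n\rangle-(1-\rho)d_n\bigr].
\end{equation}

\emph{The limit.} The square bracket in \eqref{key} is positive, so $d_n$ is bounded along the subsequence. The bracket is also at most $\varepsilon+\|u\|$, so $d_n-\|z_n-q\|\to0$. Thus $x_n-y_n\to0$ by \eqref{fejer}. By Lemma \ref{step}(ii), $x_n-z_n\to0$, and we may assume that $x_n\rightharpoonup p\in S$. As $f(x_n)$ and $z_n$ are bounded and $\beta_n\to1$,
\begin{equation}\label{close}
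x_{n+1}-z_n=\alpha_nf(x_n)-(1-\beta_n)z_n+e_n\to0 .
\end{equation}
So $x_{n+1}-x_n\to0$, which gives $d_n\to\ell<\infty$ and $d_{n+1}v_n=x_{n+1}-q\rightharpoonup p-q$. Multiplying the positive bracket by $d_{n+1}$ and passing to the limit, we obtain
\[
(1-\rho)\ell^2\leq\varepsilon\ell+\langle f(q)-q,p-q\rangle\leq\varepsilon\ell,
\]
where the last step is \eqref{proj} with $K=S$. Since $\varepsilon>0$ was arbitrary, $\ell=0$.
\end{proof}

\begin{rem}\label{compare}
The hypotheses of \cite[Theorem 3.1]{gosa} include (b), $\alpha_n\to0$ and $\sum_n\alpha_n\beta_n=\infty$, so they imply (a) and (b). That theorem also requires
\[
\frac{1-\alpha_n-\beta_n}{\alpha_n}\to0\qquad\text{and, for (ii),}\qquad\frac{\|e_n\|}{\alpha_n}\to0 .
\]
Neither condition was needed above.

The printed statement in \cite{gosa} asks of $A$ only that it be $L$-Lipschitz on $C$. Its proof uses monotonicity, and it applies the Lipschitz bound to the pair $x_n,y_n$, where $x_n$ may lie outside $C$. We have made both assumptions explicit; Examples \ref{ex1} and \ref{ex2} show that the statement is false if either is omitted. If $A$ is given only on $C$ and the iterates happen to stay in $C$, Theorem \ref{main} applies to the extension $A\circ P_C$.
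\end{rem}

Open problem 1 of \cite{gosa} asks whether the condition on $\liminf_n\|x_n-y_n\|$ can be deleted from (i). It can. The proof is the classical averaging argument for monotone operators (compare Bruck \cite{br}), applied to \eqref{basic}.

\begin{prop}\label{open}
Under the hypotheses of Theorem \ref{main}, $S\neq\emptyset$ if and only if $\{x_n\}$ is bounded.
\end{prop}
\begin{proof}
Only the ``if'' part remains. If $\{x_n\}$ is bounded, so are $\{y_n\}$, $\{z_n\}$ and $\{f(x_n)\}$, being its images under Lipschitz maps. Hence \eqref{close} holds along the whole sequence, and for each $w\in C$, \eqref{basic} gives
\[
2\lambda\langle Aw,y_n-w\rangle\leq\|x_n-w\|^2-\|x_{n+1}-w\|^2+o(1).
\]
Put $\bar y_N=\frac1N\sum_{n=1}^Ny_n\in C$. Averaging and telescoping, we find that $\limsup_N\langle Aw,\bar y_N-w\rangle\leq0$ for every $w\in C$. The bounded sequence $\{\bar y_N\}$ has a weak cluster point in $C$, and this point lies in $S$ by Lemma \ref{minty}.
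\end{proof}

\section{Numerical examples}
The following examples can be computed by hand. In all of them $H=\mathbb R$, $S=\{0\}$, and
\[
\lambda=\tfrac12,\qquad f\equiv0,\qquad\alpha_n=\tfrac1{n+1},\qquad\beta_n=\tfrac n{n+1},\qquad x_1=1 .
\]
The first is covered by Theorem \ref{main}(ii) but not by \cite[Theorem 3.1(ii)]{gosa}.

\begin{ex}
Take $C=\mathbb R$ and $Ax=x$. Let $e_n=\alpha_n$ if $n$ is a power of $2$, and $e_n=0$ otherwise. The errors are summable, but $e_n/\alpha_n\not\to0$. Here $z_n=\frac34x_n$, so $(n+1)x_{n+1}=\frac34nx_n+e_n/\alpha_n$. By induction, $0<x_n\leq4/n$.
\end{ex}

The other two concern the assumptions on $A$ discussed in Remark \ref{compare}.

\begin{ex}\label{ex1}
Take $C=\mathbb R$, $Ax=-x$ and $e_n=0$. The operator is $1$-Lipschitz but not monotone. Here $z_n=\frac74x_n$, so $x_n=\frac1n(\frac74)^{n-1}\to\infty$.
\end{ex}

\begin{ex}\label{ex2}
Take $C=\{0\}$, $Ax=4x$ and $e_n=0$. The operator is monotone, and it is $1$-Lipschitz on $C$ but not on $H$. Here $y_n=0$ and $z_n=2x_n$, so $x_n=2^{n-1}/n\to\infty$.
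\end{ex}

\begin{thebibliography}{99}

\bibitem{bgbs} P. Barros, V. Guigues, R. Behling and L.-R. Santos, \emph{New operator designs for Halpern iterations with explicit rates under H\"older error bounds}, arXiv:2601.14451 (2026).

\bibitem{bc} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, Cham, 2017.

\bibitem{br} R. E. Bruck, \emph{On the weak convergence of an ergodic iteration for the solution of variational inequalities for monotone operators in Hilbert space}, J. Math. Anal. Appl. 61 (1977), 159--164.

\bibitem{cgrz} A. Cegielski, A. Gibali, S. Reich and R. Zalas, \emph{An algorithm for solving the variational inequality problem over the fixed point set of a quasi-nonexpansive operator in Euclidean space}, arXiv:1304.0690 (2013).

\bibitem{fu} M. Fukushima, \emph{A relaxed projection method for variational inequalities}, Math. Programming 35 (1986), 58--70.

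\bibitem{gosa} M. Ghadampour, D. O'Regan, E. Soori and R. P. Agarwal, \emph{A generalized strong convergence algorithm in the presence of errors for variational inequality problems in Hilbert spaces}, arXiv:2103.08693 (2021).

\bibitem{ko} G. M. Korpelevich, \emph{The extragradient method for finding saddle points and other problems}, Ekonom. i Mat. Metody 12 (1976), 747--756.

\bibitem{mai} P.-E. Maing\'e, \emph{Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization}, Set-Valued Anal. 16 (2008), 899--912.

\bibitem{mi} G. J. Minty, \emph{Monotone (nonlinear) operators in Hilbert space}, Duke Math. J. 29 (1962), 341--346.

\bibitem{mo} A. Moudafi, \emph{Viscosity approximation methods for fixed-points problems}, J. Math. Anal. Appl. 241 (2000), 46--55.

\bibitem{sy} S. Saejung and P. Yotkaew, \emph{Approximation of zeros of inverse strongly monotone operators in Banach spaces}, Nonlinear Anal. 75 (2012), 742--750.

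\bibitem{si} Y. Shehu and O. S. Iyiola, \emph{Strong convergence result for monotone variational inequalities}, Numer. Algorithms 76 (2017), 259--282.

\bibitem{su} E. Sulaver, \emph{Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations}, arXiv:2612.09454 (2026).

\bibitem{th} D. V. Thong and D. V. Hieu, \emph{Weak and strong convergence theorems for variational inequality problems}, Numer. Algorithms 78 (2018), 1045--1060.

\bibitem{tp} P. Tseng, \emph{A modified forward-backward splitting method for maximal monotone mappings}, SIAM J. Control Optim. 38 (2000), 431--446.

\bibitem{xu} H.-K. Xu, \emph{Iterative algorithms for nonlinear operators}, J. London Math. Soc. (2) 66 (2002), 240--256.

\end{thebibliography}

\end{document}
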